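\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\jz}{\langle z\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{On Second-Order Stationarity in Bilevel Optimization:\\ The Lower Level Costs Exactly One Derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
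\maketitle

\begin{abstract}
Cubic regularization finds an $\eps$-second order stationary point (SOSP) of a nonconvex--strongly-convex bilevel problem with $\mathcal O(\eps^{-1.5})$ oracle calls. This guarantee assumes that the lower level objective has a Lipschitz \emph{third} derivative, one more than is needed in single level or minimax optimization. We show that the extra derivative is necessary, and we determine the complexity for every pair of smoothness orders. Let the upper and lower level objectives have H\"older smoothness $s_f>1$ and $s_g>2$, and put $s=\min\{s_f,s_g-1\}$. If $s>2$, finding a point with hypergradient norm at most $\eps$ and curvature at least $-\gamma$ takes $\Theta(\eps^{-s/(s-1)}+\gamma^{-s/(s-2)})$ calls. If $s\le2$, there is no dimension-free bound, even at constant accuracy. First order stationarity takes $\Theta(\eps^{-s/(s-1)})$ calls for every $s>1$. In particular, a $\nu$-H\"older third derivative gives the rate $\Theta(\eps^{-1/2-1/\nu})$ for an $\eps$-SOSP. The lower bounds apply to randomized algorithms that see derivatives of all orders. When $s=s_g-1$, they hold with a linear upper level objective and a scalar, well conditioned lower level problem. A deterministic single loop method attains the upper bounds. The main new tool is a hard instance organized as a binary tree of length scales.
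\end{abstract}

\section{Introduction}\label{sec:1}

In hyperparameter tuning, meta-learning and many other tasks, a decision is evaluated through the solution of a second optimization problem \citep{franceschi2018}. The basic model is the nonconvex--strongly-convex (NCSC) bilevel problem
\begin{equation}\label{eq:blo}
\min_{x\in\RR^m}\ \Phi(x):=f(x,y^*(x))\quad\text{s.t.}\quad y^*(x)=\argmin_{y\in\RR^n}g(x,y),
\end{equation}
with $g(x,\cdot)$ strongly convex. The hyperfunction $\Phi$ need not be convex, so algorithms aim at the following targets.

\begin{definition}[FOSP and SOSP]
We call $x$ an $\eps$-FOSP if $\|\nabla\Phi(x)\|\le\eps$. We call it an $(\eps,\gamma)$-SOSP if also $\lambda_{\min}(\nabla^2\Phi(x))\ge-\gamma$. An $\eps$-SOSP is an $(\eps,\sqrt\eps)$-SOSP.
\end{definition}

For a single function with Lipschitz Hessian, the Cubic Regularized Newton method (CRN) reaches an $\eps$-SOSP in $\mathcal O(\eps^{-1.5})$ iterations \citep{nesterov2006}. A Lipschitz Hessian is also enough for this rate in the minimax case $g=-f$ \citep{chen2021,luo2022}. \citet{bi2026} obtained the same rate for \eqref{eq:blo} with a deterministic single loop method, SLCRN. Like \citet{huang2025} before them, they assume that $\nabla^3g$ is Lipschitz, and they describe this assumption as indispensable.

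The reason for it is that $y^*$ solves $\nabla_yg=0$, and so has in general one derivative fewer than $g$. This explains why the analysis of CRN needs the assumption. It does not show that the \emph{problem} needs it, because a bilevel algorithm can see more than $\Phi$. By querying $g$ away from $y^*(x)$, it can evaluate the penalty functions
\[
\sigma^{-1}\Big(\min_y\,\{g(x,y)+\sigma f(x,y)\}-\min_yg(x,y)\Big),
\]
which are as smooth as $f$ and $g$ and converge to $\Phi$ as $\sigma\to0$ \citep{kwon2023}. The algorithm thus has smoother approximations of $\Phi$ at every resolution. The usual lower bounds do not say whether these help, since they place a hard single level function in $f$.

We therefore ask: how much lower level smoothness does second order bilevel optimization require, and what is the best rate with less? We show that the smoother approximations never improve the order of complexity. The lower level costs exactly one derivative.

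\subsection{Our Contributions}

\begin{itemize}[leftmargin=1.6em]
\item \textbf{Exact complexity for all smoothness orders.}
Theorem~\ref{thm:main} gives matching upper and lower bounds, without logarithmic gaps, in terms of $s=\min\{s_f,s_g-1\}$. An SOSP can be found with a dimension-free number of queries if and only if $s>2$. Table~\ref{tab} shows the cases closest to the existing literature. Any H\"older weakening of the assumption on $\nabla^3g$ rules out the rate $\eps^{-1.5}$. With only Lipschitz Hessians, no method beats $\eps^{-2}$ even for an FOSP. Bilevel problems are thus harder than minimax problems of the same smoothness, already at condition number $2$.

\item \textbf{A multiscale hard instance.}
The lower bounds use $f(x,y)=Ly$ with $y\in\RR$, so all the difficulty lies in $g$. We construct a hard function that is a sum of pieces, one for each length scale, and that stays hard when the algorithm observes each piece separately. The same construction treats gradients and curvature.

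\item \textbf{An optimal single loop method.}
We extend SLCRN to every smoothness order. In the setting of \citet{bi2026}, the extension finds an $\eps$-SOSP with $\mathcal O(\eps^{-1.5})$ evaluations of gradients and Hessians only. The third derivative of $g$ has to be regular, but it never has to be computed.
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Assumption on $g$ & $\eps$-FOSP & $\eps$-SOSP\\
\midrule
$\nabla^2g$ Lipschitz & $\Theta(\eps^{-2})$ & no dimension-free bound\\
$\nabla^3g$ $\nu$-H\"older, $0<\nu<1$ & $\Theta(\eps^{-(2+\nu)/(1+\nu)})$ & $\Theta(\eps^{-1/2-1/\nu})$\\
$\nabla^3g$ Lipschitz & $\Theta(\eps^{-3/2})$ & $\Theta(\eps^{-3/2})$\\
\bottomrule
\end{tabular}
\caption{Oracle complexity when $f$ has a Lipschitz Hessian. The entries do not change if $f$ is required to be linear. The upper bound in the last row is that of \citet{bi2026}.}\label{tab}
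\end{table}

\subsection{Related Work}

The closest algorithms are those of \citet{bi2026} and \citet{yang2026}. The first uses third derivatives of $g$ and makes $\mathcal O(\eps^{-1.5})$ calls in total. The second uses only gradients and Hessians, and its inner loop adds a logarithmic factor. Both assume that $\nabla^3g$ is Lipschitz.

\subsubsection*{Bilevel Optimization}
The convention that $g$ has one more derivative than $f$ appears in \citet{ghadimi2018}. It is kept in the saddle-escaping and accelerated methods of \citet{huang2025} and \citet{yang2023}, and in the smoothness classes of \citet{chen2026}. The lower bounds of \citet{chen2026} concern the condition number. They use a quadratic $g$, so they do not test this convention.

For stochastic oracles, \citet{kwon2024} take $f=y$ and $g=(y-F(x))^2$, which makes $g$ no smoother than the hard function $F$. \citet{gu2026} and \citet{pan2026} move the one active link of a hard chain into $g$, through a cutoff or a sinusoidal coupling. Our coupling at each single scale is of this type. In those two papers the rest of the chain stays in $f$, so $f$ is only as smooth as the chain. We need to move the whole hard function into $g$.

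\subsubsection*{High Order Methods and Lower Bounds for Single Level Optimization}
Regularized Taylor methods are analyzed by \citet{birgin2017} and, for H\"older derivatives and higher order stationarity, by \citet{cartis2020}. \citet{carmon2020} prove dimension-free lower bounds by hiding a chain of coordinates in random directions, and \citet{arjevani2020} construct chains for the curvature condition. We use their principle that each query should reveal only one new direction. \citet{zhou2026} show that gradient descent is optimal already in fixed dimension. These results concern local access to one function and do not cover access to its smoothed versions.

Three classical ideas also enter our construction. Running two copies of an instance in succession recalls the cube of \citet{klee1972}. Our weights are those of a soft decision tree \citep{jordan1994}. Extending a function to one more variable, scale by scale, is the standard device in trace theorems \citep{triebel1983}.

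\section{Smoothness Classes and Derivatives of the Hyperfunction}\label{sec:2}

We first fix the problem class and the oracle. We then describe how to approximate the Taylor expansion of $\Phi$ from an inexact lower level solution.

\subsection{Assumptions and Oracle Complexity}

Norms are Euclidean norms or the induced operator norms. For a real $s>1$, write $s=p+\nu$ with an integer $p\ge1$ and $\nu\in(0,1]$. For a map $\psi$ between Euclidean spaces, set
\[
[\psi]_s:=\max\Big\{\max_{1\le k\le p}\sup_z\|D^k\psi(z)\|,\ \sup_{z\ne z'}\frac{\|D^p\psi(z)-D^p\psi(z')\|}{\|z-z'\|^\nu}\Big\}.
\]
Fix $s_f>1$, $s_g>2$, $L\ge2\mu>0$ and $\Delta>0$, and let $\kappa=L/\mu$.

\begin{assumption}\label{as:1}
$\nabla^2_{yy}g(x,y)\succeq\mu I$ everywhere.
\end{assumption}
\begin{assumption}\label{as:2}
$[f]_{s_f}\le L$ and $[\nabla g]_{s_g-1}\le L$.
\end{assumption}
\begin{assumption}\label{as:3}
$\Phi(0)-\inf\Phi\le\Delta$ and $\|y^*(0)\|\le\Delta$.
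\end{assumption}

Smoothness order $3$ means a Lipschitz Hessian, and the setting of \citet{bi2026} corresponds to $(s_f,s_g)=(3,4)$. Their assumptions also include a global bound on $\nabla_yg$. We omit it because it cannot hold together with Assumption~\ref{as:1}.

A query at $(x,y)$ returns the values of $f$ and $g$ and all of their derivatives that exist there. Let $\cK(\eps)$ be the least $K$ such that, for all dimensions $m$ and $n$, some randomized algorithm makes at most $K$ queries and outputs an $\eps$-FOSP with probability at least $1/2$ on every instance satisfying Assumptions~\ref{as:1}--\ref{as:3}. Define $\cK(\eps,\gamma)$ in the same way for $(\eps,\gamma)$-SOSPs, over the instances with twice differentiable $\Phi$.

Constants hidden in $\lesssim$, $\asymp$, $\mathcal O$, $\Omega$ and $\Theta$ may depend on $s_f,s_g,\mu,L,\Delta$ and on the order of the derivative being estimated. They depend on nothing else, and in particular not on any dimension. By polarization, a symmetric $k$-linear form is bounded, up to such a constant, by its values on the diagonal. It therefore suffices to estimate directional derivatives $\partial_\xi^k$.

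\subsection{Approximate Taylor Coefficients of the Hyperfunction}

The following rules of calculus are used for both the upper and the lower bounds. The proofs for this section are in Appendix~\ref{app:2}.

\begin{lemma}\label{lem:calc}
Let $s>1$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $1<s'\le s$, then $[\psi]_{s'}\le2[\psi]_s$.
\item If $[\psi_2]_s\lesssim1$, then $[\psi_1\circ\psi_2]_s\lesssim[\psi_1]_s$.
\item Suppose that $[\psi]_s\lesssim1$ and that $\partial_y\psi(x,y)$ is symmetric with smallest eigenvalue $\gtrsim1$. Then $\psi(x,\cdot)$ has a unique zero $y(x)$, and $[y]_s\lesssim1$.
\end{enumerate}
\end{lemma}

In the rest of this section and in Section~\ref{sec:3}, let $s=p+\nu=\min\{s_f,s_g-1\}$. For $\xi\in\RR^m$ define, as functions of $(x,y)$,
\[
Z=-(\nabla^2_{yy}g)^{-1}\nabla^2_{yx}g,\qquad w=(\nabla^2_{yy}g)^{-1}\nabla_yf,\qquad \bar\xi=(\xi,Z\xi),\qquad \cD_\xi\psi=D\psi[\bar\xi].
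\]
Then $A_l(x,y)[\xi]:=\cD_\xi^lf(x,y)$ is a homogeneous polynomial of degree $l$ in $\xi$. For $p\ge2$, the only term of $A_p$ that contains a derivative of order $p+1$ is $-D^{p+1}g[(0,w),\bar\xi,\dots,\bar\xi]$. For example,
\[
A_2[\xi]=D^2f[\bar\xi,\bar\xi]-D^3g[(0,w),\bar\xi,\bar\xi].
\]
Given $t>0$, let $\widehat A_p$ be obtained from $A_p$ by replacing this term with the finite difference
\[
-t^{-1}\big(D^pg(x,y+tw)-D^pg(x,y)\big)[\bar\xi]^p.
\]
Set $\widehat A_l=A_l$ if $l<p$ or $p=1$. The $\widehat A_l$ use derivatives of order at most $\max\{p,2\}$.

\begin{lemma}\label{lem:taylor}
Under Assumptions~\ref{as:1} and~\ref{as:2}, $[\Phi]_s\lesssim1$. Moreover, for $\|\xi\|=1$ and $\delta=\min\{1,\|y-y^*(x)\|\}$,
\[
\big|\widehat A_l(x,y)[\xi]-\partial_\xi^l\Phi(x)\big|\lesssim
\begin{cases}\delta,&1\le l<p,\\ \delta^\nu+t^\nu,&l=p.\end{cases}
\]
\end{lemma}

\section{A Single Loop Method for Every Order of Smoothness}\label{sec:3}

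Algorithm~\ref{alg} follows the design of \citet{bi2026}. One gradient step advances the lower level variable. Newton steps improve the point at which the model is built, and that point is then discarded. For $s=3$ there is one Newton step and the model is cubic, as in SLCRN.

\begin{algorithm}[h]
\caption{A single loop regularized Taylor method}\label{alg}
\textbf{Input:} iteration number $K$, regularization parameter $M$\;
Set $x_1=0$, $y_1=0$, $t=K^{-1/s}$\;
\For{$k=1,\dots,K$}{
$y_{k+1}=y_k-L^{-1}\nabla_yg(x_k,y_k)$\;
Obtain $\hat y_{k+1}$ from $y_{k+1}$ by $\lceil\log_2p\rceil$ Newton steps on $g(x_k,\cdot)$\;
Choose a minimizer $d_k$ of $m_k(d):=\sum_{l=1}^p\frac1{l!}\widehat A_l(x_k,\hat y_{k+1})[d]+M\|d\|^s$\;
$x_{k+1}=x_k+d_k$\;
}
\textbf{Output:} $x_{\bar k+1}$, where $\bar k$ minimizes $\|\nabla_yg(x_k,y_k)\|+\|d_k\|$\;
\end{algorithm}

Each iteration makes at most $\lceil\log_2p\rceil+3$ queries. As usual in oracle complexity, we do not count the work of minimizing $m_k$.

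\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:1}--\ref{as:3}, there is a constant $M$ for which the output $x$ of Algorithm~\ref{alg} satisfies $\|\nabla\Phi(x)\|\lesssim K^{-(s-1)/s}$. If $s>2$, it also satisfies $-\lambda_{\min}(\nabla^2\Phi(x))\lesssim K^{-(s-2)/s}$.
\end{theorem}

The proof, in Appendix~\ref{app:3}, uses the Lyapunov function of \citet{bi2026} with the exponent $s$ in place of $3$. The rest of the paper shows that these rates cannot be improved, however smooth $f$ is.

\section{A Multiscale Hard Instance for Bilevel Optimization}\label{sec:4}

We treat gradients ($q=1$) and curvature ($q=2$) together. In Sections~\ref{sec:lift}--\ref{sec:tree}, $s$ is any exponent with $s>1$ if $q=1$, and $s\ge2$ if $q=2$. Fix a depth $J\ge1$ and the length scales
\[
r_i=2^{i/s}\ \text{ if } q<s,\qquad r_i=2^i\ \text{ if } q=s=2,\qquad 0\le i\le J.
\]
The upper level variable is $x=(x^1,\dots,x^J)$, with blocks $x^j\in\RR^N$. A $C^\infty$ function $\psi$ has \emph{size $A$ at scale $r$} if $\sup\|D^k\psi\|\lesssim Ar^{-k}$ for every $k\ge0$. No hidden constant depends on $J$ or $N$. All proofs are in Appendix~\ref{app:4}.

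\subsection{Why We Need Many Scales}\label{sec:lift}

We want a lower level objective of smoothness $s+1$ whose minimizer is a given function of smoothness $s$. Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, and put $\theta=1-\chi$. If $\psi$ has size $r^s$ at scale $r$, then $\sigma\theta(|\sigma|/r)\psi(x)$ has size $r^{s+1}$ at scale $r$, and its $\sigma$-derivative at $0$ is $\psi$. This is how we gain a derivative. We apply it to sums $P=\sum_{i=0}^JP_i$ with two properties:
\begin{enumerate}[label=(P\arabic*),leftmargin=3em]
\item $P_i$ has size $r_i^s$ at scale $r_i$.
\item If $s$ is an integer, then $\sum_i|\partial_\xi^sP_i(x)|\lesssim1$ for all $x$ and all unit vectors $\xi$.
\end{enumerate}
To exclude stationary points far from the origin, we add the fixed function
\[
Q(x,\sigma)=\begin{cases}
\sum_{j=1}^J\big[(r_j^2+\sigma^2+\|x^j\|^2)^{1/2}-r_j\big],&q=1,\\[2pt]
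R\,\big[(R^2+\sigma^2+\|x\|^2)^{1/2}-R\big],&q=2,
\end{cases}
\]
where the radius $R$, chosen below, satisfies $r_J\le R\lesssim r_J^{s-1}$. Put $F=P+Q(\cdot,0)$. For $\eta>0$ define
\begin{align}
h(x,\sigma)&=\sigma Q(x,\sigma)+\sum_{i=0}^J\sigma\,\theta(|\sigma|/r_i)P_i(x),\qquad H(x,\sigma)=\eta\,r_J^{-s-1}h(r_Jx,r_J\sigma),\label{eq:h}\\
g_0(x,y)&=\max_{\sigma\in\RR}\big\{\sigma y-\tfrac12\sigma^2-H(x,\sigma)\big\},\qquad y\in\RR.\label{eq:g0}
\end{align}

\begin{lemma}\label{lem:lift}
Assume (P1) and (P2), and let $\eta$ be a sufficiently small constant. Then $g_0$ is $C^\infty$, $[\nabla(g_0-\frac12y^2)]_s\lesssim\eta$, and
\[
\argmin_yg_0(x,y)=\bar F(x):=\eta\,r_J^{-s}F(r_Jx).
\]
Moreover, $[\bar F]_s$, $|\bar F(0)|$ and $\bar F(0)-\inf\bar F$ are all $\lesssim\eta$.
\end{lemma}

A standard chain with $T$ links varies at scale $1$ but has range of order $T$, so it cannot serve as $P_0$. Splitting it into scales by averaging creates another difficulty. Queries to $g_0$ expose the coarse pieces, and averages depend on parts of the chain that have not been reached. We therefore build the pieces directly, so that none of them reveals the future.

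\subsection{Two Gadgets}\label{sec:gadget}

A \emph{gadget of height} $j\in\{1,\dots,J\}$ consists of a landscape $G$ and a gate $\alpha$ on $\RR^N$, both depending on a random \emph{key}. The landscape leads downhill until the gate is fully open, that is, until $\alpha=1$. Write $\jz=(1+\|z\|^2)^{1/2}$.

\paragraph{The gradient gadget ($q=1$).}
The key is a uniformly random unit vector $u$. We say that $z$ \emph{misses} the key if $u^\top z\le\|z\|/4$. Fix a smooth convex $\varphi$ with $\varphi(\tau)=0$ for $\tau\le1/3$ and $\varphi(\tau)=\tau-1/2$ for $\tau\ge2/3$. Set $E=(r_j^2+\|z\|^2)^{1/2}$ and
\[
\rho=\jz\,\varphi\Big(\frac{u^\top z+1}{\jz}\Big),\quad
G=\jz-4\rho\,\theta\Big(\frac{\rho}{50r_j}\Big),\quad
\alpha=\chi\Big(\frac{\rho}{25r_j}\Big),\quad
\theta_i=\theta\Big(\frac{\|z\|}{12r_i}\Big).
\]

\paragraph{The curvature gadget ($q=2$).}
The key is the orthogonal projection $\Pi$ onto a uniformly random two-dimensional subspace. We say that $z$ \emph{misses} the key if $\|\Pi z\|<1$ or $\|z\|>2R$. Set $E=0$, $\zeta=\theta(\|z\|/R)$ and
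\[
\rho=\|\Pi z\|,\qquad
G=-\zeta\rho^2\,\theta\Big(\frac{\rho}{4r_j}\Big),\qquad
\alpha=\zeta\,\chi\Big(\frac{\rho}{2r_j}\Big),\qquad
\theta_i=\theta\Big(\frac{\rho}{r_i}\Big).
\]
The key is two-dimensional because a negative radial slope in the plane gives negative curvature in the tangential direction. The convex part of the gate cannot cancel this curvature.

\medskip
In both cases let $\theta_{-1}=0$, and split $G-E=\sum_{i=0}^j\Psi_i$ by
\[
\Psi_i=(\theta_i-\theta_{i-1})G\quad(0\le i<j),\qquad \Psi_j=(1-\theta_{j-1})G-E.
\]
The \emph{blank gadget} is given by the same formulas with $\rho\equiv0$. It does not depend on a key.

\begin{lemma}\label{lem:gadget}
The gadgets have the following properties, with constants independent of $j$, of the key and of $R\ge r_J$.
\begin{enumerate}[label=(G\arabic*),leftmargin=3em,nosep]
\item $\alpha$ takes values in $[0,1]$ and has size $1$ at scale $r_j$. Each $\Psi_i$ has size $r_i^q$ at scale $r_i$. The same holds for the blank gadget.
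\item $\alpha\Psi_i\equiv0$ for $i<j$.
\item If $z$ misses the key, then $\alpha=0$ near $z$, and $\Psi_1,\dots,\Psi_j$ equal their blank versions near $z$.
\item A fixed $z$ fails to miss the key with probability at most $e^{-N/32}$ if $q=1$, and at most $8R^2/N$ if $q=2$.
\item Let $c\ge0$ and $\alpha(z)<1$. If $q=1$, then $\|\nabla(G-c\alpha)(z)\|\ge1/6$. If $q=2$ and $\|z\|<R$, then $\lambda_{\min}(\nabla^2(G-c\alpha)(z))\le-2$.
\end{enumerate}
\end{lemma}

By (G3), only the finest piece $\Psi_0$ can show the key to a query that misses it.

\subsection{The Tree of Gadgets}\label{sec:tree}

Let $T=2^J-1$. For $0\le i\le J$, let $\cI_i$ be the set of dyadic intervals $(l2^i,(l+1)2^i]$ contained in $(0,2^J]$. These form a binary tree, in which the children of $I$ are its left half $I^-$ and its right half $I^+$. Each $v\in\{1,\dots,T\}$ is the midpoint of exactly one interval $I_v$. Define $j(v)\ge1$ by $I_v\in\cI_{j(v)}$. The right endpoint $v'$ of an interval in $\cI_i$ either equals $2^J$ or has $j(v')>i$.

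Give each $v$ a gadget of height $j(v)$, with an independent key, acting on the block $x^{j(v)}$. Denote its functions by $\alpha_v$, $G_v$ and $\Psi_{v,i}$, and put $\Psi_{2^J,i}=0$. Choose a constant $B$ with $|\Psi_{v,i}|\le Br_i^q$, and let
\begin{equation}\label{eq:a}
a_0=0,\qquad a_{i+1}=2a_i+4Br_i^q.
\end{equation}
For a leaf $I=(v'-1,v']$, set $U_I=\ell_I=\Psi_{v',0}$. For $I\in\cI_i$ with $i\ge1$, midpoint $v$ and right endpoint $v'$, set
\begin{equation}\label{eq:tree}
\ell_I=\Psi_{v',i}+\Psi_{v,i}-a_i\alpha_v,\qquad U_I=\ell_I+(1-\alpha_v)U_{I^-}+\alpha_vU_{I^+}.
\end{equation}
The hard function is $P=U_{(0,2^J]}$. Expanding the recursion gives
\[
P=\sum_{i=0}^JP_i,\qquad P_i=\sum_{I\in\cI_i}W_I\ell_I,
\]
where $W_I$ is the product of the factors $1-\alpha_v$ or $\alpha_v$ along the path from the root to $I$. The weights are nonnegative, and $\sum_{I\in\cI_i}W_I=1$ for each $i$.

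Informally, the algorithm must solve the left half of $I_v$ before it sees the key of $v$, because $\Psi_{v,0}$ is attached to the last leaf of that half. Opening the gate then replaces the solved half with a fresh one. The offset $a_i$ makes this replacement go downhill. For $q<s$, each level doubles the number of keys and, up to a summable relative error, doubles the range of $P$. This is why no logarithm is lost.

\begin{lemma}\label{lem:smooth}
The pieces $P_i$ satisfy (P1) and (P2), with constants independent of the keys and of $R\ge r_J$. This remains true if any of the gadgets are made blank.
\end{lemma}

In particular, $\|\nabla P\|\le C_0r_J^{s-1}$ for a constant $C_0$. For $q=2$ we now fix $R=2(C_0+1)r_J^{s-1}$.

\begin{proposition}\label{prop:hard}
Suppose that $\alpha_T(x)<1$. If $q=1$, then $\|\nabla F(x)\|\ge1/6$. If $q=2$, then $\|\nabla F(x)\|\ge r_J^{s-1}$ or $\lambda_{\min}(\nabla^2F(x))\le-1$.
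\end{proposition}

\begin{lemma}\label{lem:hide}
For $1\le k\le T$, let $P_i^{[k]}$ be the pieces obtained by making all gadgets $v>k$ blank. If $x^{j(v)}$ misses the key of $v$ for every $v\ge k$, then $P_i=P_i^{[k]}$ near $x$ for every $i$.
\end{lemma}

\subsection{Main Complexity Result}

\begin{theorem}\label{thm:main}
Let $s_f>1$, $s_g>2$ and $s=\min\{s_f,s_g-1\}$. There is a constant $c_0>0$ such that the following hold for all $\eps,\gamma\in(0,c_0]$.
\begin{enumerate}[label=(\roman*)]
\item If $s>2$, then $\cK(\eps,\gamma)=\Theta\big(\eps^{-s/(s-1)}+\gamma^{-s/(s-2)}\big)$.
\item If $s\le2$, then $\cK(\eps,\gamma)=\infty$. More precisely, finding a $(c_0,c_0)$-SOSP in upper level dimension $m$ takes $\Omega(m^{1/5})$ queries as $m\to\infty$.
\item For every $s>1$, $\cK(\eps)=\Theta\big(\eps^{-s/(s-1)}\big)$. The lower bound holds in dimension $m=\mathcal O(\log^2(1/\eps))$.
\end{enumerate}
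The deterministic Algorithm~\ref{alg} attains the upper bounds. The lower bounds hold on $C^\infty$ instances with $n=1$ and $\mu\le\partial_y^2g\le2\mu$. If $s=s_g-1$, they hold with $f(x,y)=Ly$.
\end{theorem}

Table~\ref{tab} follows by taking $s_f=3$, $s_g=3+\nu$ with $0\le\nu\le1$, and $\gamma=\sqrt\eps$. The theorem treats $\kappa$ as a constant. We do not claim that the exponent $1/5$ in (ii) is sharp.

\appendix

\section{Proof of Results in Section~\ref{sec:2}}\label{app:2}

\subsection{Proof of Lemma~\ref{lem:calc}}

(a) Suppose that a map is bounded by $A$ and is $\nu_1$-H\"older with constant $A$. Then it is $\nu_2$-H\"older with constant $2A$ for every $\nu_2\le\nu_1$, since $\min\{2A,A\delta^{\nu_1}\}\le2A\delta^{\nu_2}$. Apply this to the highest derivative appearing in $[\psi]_{s'}$.

(b) Sums and contractions of bounded $\nu$-H\"older tensor fields are again bounded and $\nu$-H\"older. So are their compositions with Lipschitz maps. The bounds are dimension-free because operator norms are submultiplicative. For $k\le p$, the chain rule writes $D^k(\psi_1\circ\psi_2)$ as a finite sum of contractions. Each has exactly one factor $(D^l\psi_1)\circ\psi_2$ with $1\le l\le k$, and its other factors are derivatives of $\psi_2$ of orders $1$ to $k$. By the argument for (a), every factor is bounded and $\nu$-H\"older, and the claim follows.

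(c) The map $\psi(x,\cdot)$ is the gradient of a strongly convex function, so it has a unique zero. By the implicit function theorem, $y$ is $C^p$ and $Dy=-(\partial_y\psi)^{-1}\partial_x\psi$. Hence $y$ is Lipschitz. By induction, $D^ky$ is a finite sum of contractions of $(\partial_y\psi)^{-1}$ and $D^l\psi$, $1\le l\le k$, evaluated at $(x,y(x))$. The inverse is bounded, and it is $\nu$-H\"older by the identity $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$. We conclude as in (b). \qed

\subsection{Proof of Lemma~\ref{lem:taylor}}

Lemma~\ref{lem:calc} gives $[f]_s,[\nabla g]_s\le2L$, then $[y^*]_s\lesssim1$, and then $[\Phi]_s\lesssim1$. Since $Dy^*(x)=Z(x,y^*(x))$, the chain rule gives $A_l(x,y^*(x))[\xi]=\partial_\xi^l\Phi(x)$.

The polynomial $A_l$ is a finite sum of contractions of $(\nabla_{yy}^2g)^{-1}$, $D^kf$ and $D^k\nabla_yg$ with $1\le k\le l$. As a function of $(x,y)$, it is therefore bounded and Lipschitz if $l<p$, and bounded and $\nu$-H\"older if $l=p$. This proves the estimates with $A_l$ in place of $\widehat A_l$.

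Now let $p\ge2$. We first verify the description of the highest order term. The identity $D(\nabla_yg)[\bar\xi]=0$ holds at every $(x,y)$. Applying $\cD_\xi^{p-1}$ to it gives
\[
\nabla_{yy}^2g\;\cD_\xi^{p-1}(Z\xi)=-D^p(\nabla_yg)[\bar\xi]^p+(\text{terms with derivatives of $g$ of order at most $p$}).
\]
In $\cD_\xi^pf$, derivatives of order $p+1$ occur only through $\nabla_yf^\top\cD_\xi^{p-1}(Z\xi)$. Their contribution is thus $-D^{p+1}g[(0,w),\bar\xi,\dots,\bar\xi]$. The finite difference equals this expression with $D^{p+1}g$ averaged over the segment from $(x,y)$ to $(x,y+tw)$. Since $\|w\|,\|\bar\xi\|\lesssim1$ and $D^{p+1}g$ is $\nu$-H\"older, the two differ by $\mathcal O(t^\nu)$. \qed

\section{Proof of Results in Section~\ref{sec:3}}\label{app:3}

We prove Theorem~\ref{thm:upper}. Let $e_k=\|y_k-y^*(x_k)\|$ and $\delta_k=e_k+t+\|d_k\|$.

\paragraph{Accuracy of the model.}
Since $\mu I\preceq\nabla^2_{yy}g\preceq LI$, the gradient step gives $\|y_{k+1}-y^*(x_k)\|\le(1-\kappa^{-1})e_k$. If $p\ge2$, then $\nabla^2g$ is $2L$-Lipschitz. A Newton step from any $y$ then produces a point $y^+$ with
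\[
\|y^+-y^*\|\le\mu^{-1}\big\|\nabla^2_{yy}g(x_k,y)(y-y^*)-\nabla_yg(x_k,y)\big\|\le\kappa\|y-y^*\|^2,\qquad y^*=y^*(x_k).
\]
For every $p\ge1$ it follows that $\min\{1,\|\hat y_{k+1}-y^*(x_k)\|\}\lesssim\min\{1,e_k\}^p$. We have $0<s-l\le p$ for $1\le l\le p$, and $s-p=\nu$. Lemma~\ref{lem:taylor} therefore yields
\begin{equation}\label{eq:err}
\big|\widehat A_l(x_k,\hat y_{k+1})[\xi]-\partial_\xi^l\Phi(x_k)\big|\lesssim(e_k+t)^{s-l},\qquad\|\xi\|=1,\quad1\le l\le p.
\end{equation}

\paragraph{Descent.}
The model is coercive because $s>p$, and $m_k(d_k)\le m_k(0)=0$. By Taylor's theorem and \eqref{eq:err}, there is a constant $C_1$, independent of $M$, with
\[
\Phi(x_{k+1})-\Phi(x_k)\le-M\|d_k\|^s+C_1\big(\|d_k\|^s+e_k^s+t^s\big).
\]
The map $y^*$ is $\kappa$-Lipschitz, so $e_{k+1}\le(1-\kappa^{-1})e_k+\kappa^{-1}\cdot\kappa^2\|d_k\|$. By convexity,
\[
e_{k+1}^s\le(1-\kappa^{-1})e_k^s+\kappa^{2s-1}\|d_k\|^s.
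\]
Set $V_k=\Phi(x_k)+\kappa(C_1+1)e_k^s$ and $M=(C_1+1)(1+\kappa^{2s})$. The last two displays give
\[
V_{k+1}-V_k\le-e_k^s-\|d_k\|^s+C_1/K.
\]
Summing and using Assumption~\ref{as:3}, we obtain $\sum_{k\le K}(e_k^s+\|d_k\|^s)\lesssim1$. Since $\mu e_k\le\|\nabla_yg(x_k,y_k)\|\le Le_k$, the output index satisfies $\delta_{\bar k}\lesssim K^{-1/s}$.

\paragraph{Stationarity.}
Taylor's theorem and \eqref{eq:err} give $\|\nabla\Phi(x_{k+1})-\nabla m_k(d_k)\|\lesssim\delta_k^{s-1}$. If $s>2$, then $m_k$ is $C^2$, and in the same way $\|\nabla^2\Phi(x_{k+1})-\nabla^2m_k(d_k)\|\lesssim\delta_k^{s-2}$. At the minimizer, $\nabla m_k(d_k)=0$ and, if $s>2$, $\nabla^2m_k(d_k)\succeq0$. Taking $k=\bar k$ completes the proof. \qed

\section{Proof of Results in Section~\ref{sec:4}}\label{app:4}

We use the dimension-free bound $\|D^k\|z\|\|\lesssim\|z\|^{1-k}$ for $z\ne0$ without further comment.

\subsection{Proof of Lemma~\ref{lem:lift}}

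Write $s=p+\nu$ and $\Theta_i(\sigma)=\sigma\theta(|\sigma|/r_i)$.

\paragraph{Smoothness of $H$.}
By (P1), $\Theta_iP_i$ has size $r_i^{s+1}$ at scale $r_i$. For $k\ge2$, the $k$th derivative of $\sigma[(r^2+\sigma^2+\|z\|^2)^{1/2}-r]$ in $(z,\sigma)$ is $\lesssim r^{2-k}$. Recall that $r_j\ge1$, and that $r_J\le R\lesssim r_J^{s-1}$ when $q=2$. Hence $h$ is a sum of terms, at most two for each $i$, whose $k$th derivatives are $\lesssim r_i^{s+1-k}$ for all $k\ge2$. Summing a geometric series gives
\begin{equation}\label{eq:hk}
\|D^kh\|\lesssim r_J^{s+1-k},\qquad2\le k\le p+1.
\end{equation}

We claim that $D^{p+1}h$ has $\nu$-H\"older constant $\lesssim1$. If $\nu<1$, its values at two points at distance $\delta$ differ by
\[
\lesssim\sum_i\min\{r_i^\nu,\ r_i^{\nu-1}\delta\}\lesssim\delta^\nu.
\]
If $\nu=1$, we bound $D^{s+1}h$. The term $\sigma Q$ contributes $\lesssim\sum_jr_j^{1-s}\lesssim1$ if $q=1$, and $\lesssim R^{2-s}\le1$ if $q=2$. By the Leibniz rule, it remains to bound $\sum_i|\Theta_i^{(l)}(\sigma)\,\partial_\xi^{s+1-l}P_i(x)|$ for unit $\xi$ and $0\le l\le s+1$.
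\begin{itemize}[nosep]
\item For $l=0$, the $i$th term is $\lesssim|\sigma|/r_i$ and vanishes unless $r_i>|\sigma|/2$. The sum is $\lesssim1$.
\item For $l=1$, we have $|\Theta_i'|\lesssim1$, and (P2) applies.
\item For $l\ge2$, the $i$th term is $\lesssim r_i^{1-l}r_i^{l-1}=1$ and vanishes unless $r_i\le|\sigma|\le2r_i$. There are $\mathcal O(1)$ such indices.
\end{itemize}
This proves the claim. Together with \eqref{eq:hk} and the scaling in \eqref{eq:h}, it gives $[\nabla H]_s\lesssim\eta$.

Since $\partial_\sigma h(\cdot,0)=F$, we have $\partial_\sigma H(\cdot,0)=\bar F$, and so $[\bar F]_s\lesssim\eta$. The other two bounds on $\bar F$ follow from $|P|\lesssim r_J^s$ and $Q(\cdot,0)\ge Q(0,0)=0$.

\paragraph{The lower level objective.}
For small $\eta$, $|\partial_\sigma^2H|\le1/2$. The maximizer $\sigma(x,y)$ in \eqref{eq:g0} is then the unique solution of
\[
\sigma+\partial_\sigma H(x,\sigma)-y=0.
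\]
It is $C^\infty$, and $[\sigma]_s\lesssim1$ by Lemma~\ref{lem:calc}(c). Differentiating \eqref{eq:g0} gives
\[
\nabla g_0(x,y)=\big(-\nabla_xH(x,\sigma),\ \sigma\big)=(0,y)-(\nabla H)(x,\sigma),\qquad\sigma=\sigma(x,y).
\]
Lemma~\ref{lem:calc}(b) now gives $[\nabla(g_0-\frac12y^2)]_s\lesssim\eta$. In particular, $g_0(x,\cdot)$ is strongly convex for small $\eta$. Its derivative $\sigma(x,y)$ vanishes exactly when $y=\partial_\sigma H(x,0)=\bar F(x)$. \qed

\subsection{Proof of Lemma~\ref{lem:gadget}}

\paragraph{The gradient gadget.}
Put $\tau=(u^\top z+1)/\jz$. We have $\|D^k\tau\|\lesssim\jz^{-k}$ and hence $\|D^k\rho\|\lesssim\jz^{1-k}$ for all $k\ge0$. Since $0\le\varphi(\tau)\le\max\{\tau,0\}$, we also have $0\le\rho\le\|z\|+1$.

(G1) and (G2). Where $\alpha>0$, we have $\|z\|>25r_j-1\ge24r_j$. This gives the estimates for $\alpha$. For $i<j$, the support of $\Psi_i$ lies in $\{\|z\|\le24r_i\}$, which proves (G2). On this support $\jz\asymp r_i$ and $G=\jz-4\rho$, which gives the estimates for $\Psi_i$. Finally, $|G-\jz|\lesssim r_j$ and $|E-\jz|\le r_j$, so $|\Psi_j|\lesssim r_j$. For $k\ge1$, $\|D^kE\|\lesssim r_j^{1-k}$ everywhere, and $\|D^kG\|\lesssim r_j^{1-k}$ on the support of $1-\theta_{j-1}$. The derivatives of $\theta_{j-1}$ are supported where $|G|\lesssim r_j$. The estimates for $\Psi_j$ follow. All of this also applies with $\rho\equiv0$.

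(G3). If $\|z\|<12$, then near $z$ we have $\alpha=0$ and $\theta_i=1$ for all $i\ge0$, so $\Psi_1,\dots,\Psi_j$ do not involve $\rho$. If $\|z\|\ge12$ and $z$ misses the key, then $\tau\le1/4+1/\jz<1/3$, so $\rho=0$ near $z$.

(G4). The point $z=0$ misses every key. For $z\ne0$, use the spherical cap bound $\Pr(u^\top z\ge a\|z\|)\le e^{-Na^2/2}$ \citep[Lemma~2.2]{ball1997} with $a=1/4$.

(G5). Since $\alpha(z)<1$, we have $\rho<50r_j$ near $z$. Put $\beta=4+c\chi'(\rho/(25r_j))/(25r_j)\ge4$. Then
\[
\nabla(G-c\alpha)=\frac z\jz-\beta\nabla\rho=\big(1+\beta(\tau\varphi'(\tau)-\varphi(\tau))\big)\frac z\jz-\beta\varphi'(\tau)\,u.
\]
If $\tau\ge2/3$, the norm of this vector is at least $\beta-(1+\beta/2)\ge1$.

Suppose that $\tau<2/3$. We have $\varphi'\ge0$, and $\tau\varphi'-\varphi\ge0$ by convexity and $\varphi(0)=0$. The norm is therefore at least the distance from $z/\jz$ to the ray $\{au:a\ge0\}$. If $u^\top z>0$, the squared distance is
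\[
1-\frac{1+(u^\top z)^2}{\jz^2}\ge1-\tau^2>\frac59.
\]
If $u^\top z\le0$, the distance is $\|z\|/\jz$. Here $1-\|z\|\le\tau\jz<\frac23(1+\|z\|)$, so $\|z\|>1/5$, and the distance exceeds $1/\sqrt{26}>1/6$.

\paragraph{The curvature gadget.}
The function $\zeta$ has size $1$ at scale $R$, and hence at every scale $r_i$. Apart from the factor $\zeta$, the gate is a fixed smooth function of $\Pi z/r_j$ that is constant outside a bounded set. Likewise, $\Psi_i$ is $\zeta r_i^2$ times a smooth compactly supported function of $\Pi z/r_i$. There are only three such functions, for $i=0$, $0<i<j$ and $i=j$. The blank gadget is identically zero. This proves (G1).

If $\alpha>0$, then $\rho>2r_j$, so $\theta_i=0$ for $i<j$. This proves (G2). If $\|z\|>2R$, then $\zeta=0$ near $z$. If $\rho<1$, then near $z$ we have $\alpha=0$ and $\theta_i=1$ for all $i\ge0$. This proves (G3). For $\|z\|\le2R$, we have $\mathbb E\|\Pi z\|^2=2\|z\|^2/N\le8R^2/N$, and Markov's inequality gives (G4).

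Under the hypotheses of (G5), $\zeta=1$ and $\rho<4r_j$ near $z$. Thus $G-c\alpha=-\rho^2-c\chi(\rho/(2r_j))$ there. Choose a unit vector $e$ in the range of $\Pi$ that is orthogonal to $\Pi z$. Along the line $z+ae$ we have $\rho^2=\|\Pi z\|^2+a^2$. The first term has second derivative $-2$ in $a$. The second term has a maximum at $a=0$, because $\chi$ is nondecreasing and $c\ge0$. Hence $\partial_e^2(G-c\alpha)(z)\le-2$. \qed

\subsection{Proof of Lemma~\ref{lem:smooth}}

Solving \eqref{eq:a} gives $a_i=4B\sum_{l<i}2^{i-1-l}r_l^q$. If $q<s$, this is $\lesssim2^i=r_i^s$. If $q=s=2$, it is $\lesssim4^i=r_i^s$.

Fix a unit vector $\xi=(\xi^1,\dots,\xi^J)$, put $\xi^0=0$, and let
\[
\omega_i=\sum_{j\ge i}\frac{r_i}{r_j}\|\xi^j\|.
\]
This is the convolution of $(\|\xi^j\|)_j$ with a summable geometric sequence. Young's inequality gives $\sum_i\omega_i^2\lesssim1$, and in particular $\omega_i\lesssim1$.

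\paragraph{The weights.}
We claim that
\begin{equation}\label{eq:W}
\sum_{I\in\cI_i}|\partial_\xi^kW_I|\lesssim(\omega_i/r_i)^k,\qquad k\ge0.
\end{equation}
The weight $W_I$ has one factor for each level $j>i$. The Leibniz rule writes $\partial_\xi^kW_I$ as a sum over sequences $(j_1,\dots,j_k)$ of levels to be differentiated. Fix such a sequence, and sum the absolute values over $I$, one level at a time from the bottom. A level that is not differentiated contributes $\alpha_v+(1-\alpha_v)=1$. A level $j$ that is differentiated $l\ge1$ times contributes $\lesssim(\|\xi^j\|/r_j)^l$ by (G1), and there are at most $k$ such levels. Summing over the sequences proves \eqref{eq:W}.

\paragraph{The pieces.}
Split $P_i=X_i+Y_i$, where $Y_i=\sum_{I\in\cI_i}W_I\Psi_{v'(I),i}$ collects the terms that belong to right endpoints. The remaining part $\Psi_{v,i}-a_i\alpha_v$ of $\ell_I$ has size $r_i^s$ at scale $r_i$ and depends only on $x^i$. By \eqref{eq:W} and the Leibniz rule,
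\[
|\partial_\xi^kX_i|\lesssim r_i^{s-k}\omega_i^k,\qquad|\partial_\xi^kY_i|\lesssim r_i^{q-k}.
\]
This proves (P1). If $s$ is an integer, then $s\ge2$, so $\sum_i\omega_i^s\lesssim1$. If also $q<s$, then $\sum_ir_i^{q-s}\lesssim1$, and (P2) follows.

\paragraph{The case $q=s=2$.}
It remains to show that $\sum_i|\partial_\xi^2Y_i(x)|\lesssim1$. For $I\in\cI_i$ with right endpoint $v'$, let $b_I=\|\xi^{j(v')}\|$ if $x$ lies in the support of $\Psi_{v',i}$, and $b_I=0$ otherwise. Put $S_i=\sum_{I\in\cI_i}W_Ib_I^2$.

For fixed $v'$, the point $x$ lies in the support of $\Psi_{v',i}$ for at most three indices $i<j(v')$, since $r_i=2^i$. Every interval $I$ with right endpoint $v'\le T$ lies in $I_{v'}$, so $W_I\le W_{I_{v'}}$. Therefore
\[
\sum_iS_i\le3\sum_{v'=1}^TW_{I_{v'}}\|\xi^{j(v')}\|^2=3\sum_j\|\xi^j\|^2=3.
\]

A nonnegative function $\psi$ on a line with $|\psi''|\le A$ satisfies $(\psi')^2\le2A\psi$. Apply this to $\alpha_v$ and to $1-\alpha_v$. With $j=j(v)$, we obtain
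\[
(\partial_\xi\alpha_v)^2\lesssim\min\{\alpha_v,1-\alpha_v\}\,(\|\xi^j\|/r_j)^2.
\]
Regard $(W_I)_{I\in\cI_i}$ as a probability distribution. Where $W_I>0$, the ratio $\partial_\xi W_I/W_I$ is the sum over $j>i$ of the logarithmic derivatives of the factors at level $j$. By the last display, the $j$th summand has $L^2$ norm $\lesssim\|\xi^j\|/r_j$. Hence the ratio has $L^2$ norm $\lesssim\omega_i/r_i$. Where $W_I=0$, we have $\partial_\xi W_I=0$, because $W_I\ge0$. The Cauchy--Schwarz inequality now gives
\[
|\partial_\xi^2Y_i|\lesssim\sum_{I\in\cI_i}\big(r_i^2|\partial_\xi^2W_I|+r_i|\partial_\xi W_I|\,b_I+W_Ib_I^2\big)\lesssim\omega_i^2+\omega_iS_i^{1/2}+S_i.
\]
The sum over $i$ is $\lesssim1$. Every estimate in this proof also holds for blank gadgets. \qed

\subsection{Proof of Proposition~\ref{prop:hard}}

\paragraph{Ranges.}
All the functions $U_I$ with $I\in\cI_i$ take values in one common interval of length $a_{i+1}$. For $i=0$ this holds because $|U_I|\le B$. For $i\ge1$, the convex combination in \eqref{eq:tree} lies in a common interval of length $a_i$, by induction. The term $\ell_I$ lies in $[-a_i-2Br_i^q,\,2Br_i^q]$. By \eqref{eq:a}, the two lengths add up to $a_{i+1}$.

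\paragraph{The active gadget.}
Descend from the root. At an interval with midpoint $v$, go left if $\alpha_v(x)=0$, go right if $\alpha_v(x)=1$, and stop otherwise. If the descent stops in this way, let $v$ be the midpoint at which it stops. Otherwise it reaches a leaf $(v-1,v]$. Then $v\le T$, since the last leaf is reached only if $\alpha_T(x)=1$. In both cases the descent visits $I=I_v$, and $\alpha_v(x)<1$.

Let $j=j(v)$, and freeze all blocks except $z=x^j$. We claim that, for some $c\ge0$,
\begin{equation}\label{eq:active}
P=\text{const}+\sum_{i=0}^j\Psi_{v,i}-c\alpha_v\qquad\text{for $z$ near $x^j$}.
\end{equation}
The gates and the terms $\ell$ of the strict ancestors of $I$ involve only blocks above $j$, and these gates equal $0$ or $1$. Hence $P=\text{const}+U_I$.

No gate of a strict descendant of $I$ involves block $j$. The only strict descendants whose term $\ell$ involves it are $(v-2^i,v]$ for $0\le i<j$, through $\Psi_{v,i}$. Thus $U_{I^+}$ is constant in $z$, and
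\[
U_{I^-}=A+\sum_{i<j}c_i\Psi_{v,i},
\]
where $A$ is constant and $c_i$ is the product of the gate factors on the path from $I^-$ to $(v-2^i,v]$. By \eqref{eq:tree} and (G2),
\[
U_I=\text{const}+\Psi_{v,j}+\sum_{i<j}c_i\Psi_{v,i}-c\alpha_v,\qquad c=a_j+A-U_{I^+}.
\]
At any $z$ with $\alpha_v>0$, (G2) gives $U_{I^-}=A$, so the range bound implies $c\ge0$. If there is no such $z$, we may replace $c$ by $0$.

If the descent reached a leaf, then every $c_i$ equals $1$. If it stopped at $I$, then $\alpha_v>0$ near $x^j$. The $\Psi_{v,i}$ with $i<j$ vanish there, and we may replace every $c_i$ by $1$. This proves \eqref{eq:active}.

\paragraph{Conclusion.}
Let $q=1$. As a function of $z$, $Q(\cdot,0)$ equals $E$ plus a constant. So $F=\text{const}+G_v-c\alpha_v$ near $x^j$, and (G5) gives $\|\nabla F(x)\|\ge1/6$.

Let $q=2$. If $\|x\|\ge R$, then $\|\nabla F(x)\|\ge R/\sqrt2-C_0r_J^{s-1}\ge r_J^{s-1}$. If $\|x\|<R$, then \eqref{eq:active} and (G5) give $\lambda_{\min}(\nabla^2P(x))\le-2$. Since $\nabla_{xx}^2Q(\cdot,0)\preceq I$, it follows that $\lambda_{\min}(\nabla^2F(x))\le-1$. \qed

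\subsection{Proof of Lemma~\ref{lem:hide}}

By (G3), near $x$ the two trees have the same gates, and $\alpha_v=0$ for all $v\ge k$. They also have the same functions $\Psi_{v,i}$ there, except possibly for $\Psi_{v,0}$ with $v>k$. That function occurs only at the leaf $(v-1,v]$. This leaf lies in the right half of $I_{v-1}$, so its weight contains the factor $\alpha_{v-1}$, which vanishes near $x$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The upper bounds follow from Theorem~\ref{thm:upper}. For the lower bounds, we use the construction with $q=1$ and exponent $s$ for (iii), with $q=2$ and exponent $s$ for (i), and with $q=2$ and exponent $2$ for (ii).

\paragraph{The instance.}
Take
\[
(f,g)=\big(Ly,\ \tfrac32\mu\,g_0\big)\quad\text{if }s=s_g-1,\qquad\qquad(f,g)=\big(L\bar F(x),\ \tfrac12\mu y^2\big)\quad\text{otherwise}.
\]
In both cases $\Phi=L\bar F$. By Lemmas~\ref{lem:smooth}, \ref{lem:lift} and~\ref{lem:calc}(a), there is a constant $\eta>0$ for which Assumptions~\ref{as:1}--\ref{as:3} hold and $\mu\le\partial_y^2g\le2\mu$, for every $J$ and all keys. The same is true of the instance $(f^{[k]},g^{[k]})$ built from the pieces $P_i^{[k]}$, which depends only on the first $k$ keys. By \eqref{eq:h} and \eqref{eq:g0}, the answer to a query $(x,y)$ is determined by the restrictions of the $P_i$ to any neighborhood of $r_Jx$.

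Choose $N=\lceil32\log(4T^2)\rceil$ if $q=1$, and $N=\lceil32R^2T^2\rceil$ if $q=2$. The probability in (G4) is then at most $1/(4T^2)$.

\paragraph{One key per query.}
Consider a randomized algorithm that makes at most $T-1$ queries. We may assume that it makes exactly $T-1$. Run it with its $k$th query $(x_k,y_k)$ answered by $(f^{[k]},g^{[k]})$, and call its output $x_T$. For each $k\le T$, the point $x_k$ depends only on the algorithm's random seed and on the first $k-1$ keys. It is therefore independent of the keys $v\ge k$. By (G4) and a union bound, with probability at least $3/4$,
\[
r_Jx_k^{j(v)}\text{ misses the key of }v\quad\text{for all }1\le k\le v\le T.
\]
On this event, Lemma~\ref{lem:hide} shows that every answer is also the answer of the true instance $(f,g)$. By induction on $k$, the run on $(f,g)$ with the same seed has the same queries and the same output. Moreover, $\alpha_T(r_Jx_T)=0$ by (G3).

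Averaging over the keys, we obtain a fixed instance on which the output $x$ satisfies $\alpha_T(r_Jx)=0$ with probability at least $3/4$. Proposition~\ref{prop:hard} applies to every such output.

\paragraph{Choice of the depth.}
For (iii), such an output has $\|\nabla\Phi(x)\|\ge L\eta r_J^{1-s}/6$. Let $J$ be the largest integer for which this quantity exceeds $\eps$. Then $J\ge1$ if $c_0$ is small, and
\[
\cK(\eps)\ge T=r_J^s-1\gtrsim\eps^{-s/(s-1)}.
\]
The dimension is $JN=\mathcal O(\log^2(1/\eps))$.

For (i), such an output has $\|\nabla\Phi(x)\|\ge L\eta$ or $\lambda_{\min}(\nabla^2\Phi(x))\le-L\eta r_J^{2-s}$. Take $c_0<L\eta$ small, and let $J\ge1$ be the largest integer with $L\eta r_J^{2-s}>\gamma$. Then
\[
\cK(\eps,\gamma)\ge T=r_J^s-1\gtrsim\gamma^{-s/(s-2)}.
\]
The instances of (iii) supply the term $\eps^{-s/(s-1)}$, because every $(\eps,\gamma)$-SOSP is an $\eps$-FOSP.

For (ii), such an output has $\|\nabla\Phi(x)\|\ge L\eta$ or $\lambda_{\min}(\nabla^2\Phi(x))\le-L\eta$, whatever the depth. It is not a $(c_0,c_0)$-SOSP if $c_0<L\eta$. Here $R\asymp r_J\asymp T$, so the dimension is $JN\asymp T^4\log(T+1)\lesssim T^5$. Given a large $m$, choose the largest $J$ with $JN\le m$, and add coordinates on which $f$ and $g$ do not depend. At least $T\gtrsim m^{1/5}$ queries are then required. \qed

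\end{document}
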